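# Three attention layers force statistical query learners into exhaustive search

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer with $m$ heads acts on a sequence $X\in\mathbb R^{k\times d}$ of $k$ tokens by
$$F(X)=\sum_{h=1}^m \mathrm{softmax}(X\Theta_hX^\top)\,XW_h .$$
Chen and Li learn one non-degenerate layer from uniform Boolean tokens in time $(dk)^{O(m^3)}$. They also prove a worst-case statistical query (SQ) lower bound of $d^{\Omega(m)}$, and they ask what happens at bounded depth. We answer this in the worst case, for polynomially bounded weights, finite-precision labels, and $k$ at least a fixed power of $d$.

- **Three layers** have SQ complexity $k^{\Theta(md^2)}$ for every $1\le m\le d$. The exponent is the number of parameters, so exhaustive search is optimal up to a constant in the exponent.
- **Two layers** with a constant number of heads have SQ complexity between $2^{\Omega(d)}$ and $k^{O(d)}$. Under the learning with rounding conjecture, two stacked single heads cannot be learned in polynomial time by any algorithm.

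The hard networks have no feed-forward layers, biases, or positional encodings. They use the random tokens as neurons and as a lookup table.

## 1 Introduction

Chen and Li [CL24] studied the problem of learning an attention layer from random examples. In their upper and lower bounds, the exponent depends only on the number of heads. In particular, their hardness results give nothing superpolynomial when there are few heads. They left open the complexity of deeper models, which raises the following question.

> *At constant depth, does the number of heads still control the complexity of learning?*

We show that it does not, already at depth two. At depth three, their SQ lower bound can be raised all the way to the cost of trying every parameter setting.

**Problem specification.** Let $\mathcal N_L$ be the class of compositions $G=F_L\circ\cdots\circ F_1$ of $L$ layers of the above form. Each layer has $m$ heads, softmax acts on rows, and all entries of the matrices $\Theta_h,W_h\in\mathbb R^{d\times d}$ lie in $[-B,B]$. As in [CL24], $X$ is uniform on $\{\pm1\}^{k\times d}$, the learner sees the whole output matrix, and the loss of a hypothesis $\widehat G$ is $\mathbb E\|\widehat G(X)-G(X)\|_F^2$. The label is $G(X)$ with each entry rounded to the nearest multiple of $2^{-b}$.

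A statistical query [Kea98] is a $[-1,1]$-valued function of a labeled example. The oracle returns its expectation up to a given tolerance. Let $\mathrm{SQ}(\mathcal N_L)$ be the least $T$ such that some algorithm, using $T$ queries of tolerance $1/T$, achieves loss at most $1/100$ with probability at least $2/3$ for every target. The hypothesis may be arbitrary.

For a large absolute constant $C$, we state our results in the regime
$$d\ge C,\qquad 1\le m\le d,\qquad d^C\le k\le 2^{d/8},\qquad 3\log_2k\le b\le k,\qquad B=k^2. \tag{1}$$

**Theorem 1.** *In regime (1), $\mathrm{SQ}(\mathcal N_3)=k^{\Theta(md^2)}$.*

The lower bound is the main result. For $m=1$ and $k=\mathrm{poly}(d)$, it says that three stacked heads have SQ complexity $\exp(\Theta(d^2\log d))$, although polynomially many examples suffice information-theoretically. Two layers are also exponentially hard, but they admit an algorithm much faster than exhaustive search.

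**Theorem 2.** *In regime (1), $2^{\Omega(d)}\le \mathrm{SQ}(\mathcal N_2)\le k^{O(m^2d)}$. The upper bound is attained by an algorithm that runs in time $k^{O(m^2d)}$ and works for every distribution on $\{\pm1\}^{k\times d}$.*

**Hardness for all algorithms.** The cryptographic lower bound of [CL24] uses polynomially many heads and is stated under a leakage variant of learning with rounding. With a second layer, two heads in total suffice, under the usual form of the conjecture.

**Theorem 3.** *Under Conjecture 12, no polynomial-time algorithm learns $\mathcal N_2$ from random examples, even for $m=1$. This holds for every polynomially bounded precision $b$, with $k=\mathrm{poly}(d)$ and $B=bk$.*

**Precision and sequence length.** Our SQ lower bounds hold for every $b\ge1$, provided $B\ge bk$. We do not claim them for infinitely precise labels, whose digits an unrestricted query can use to decode the target (see [VW19]). The two-token instance of [CL24] avoids this issue because its outputs are exact integers.

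The proofs use $k\ge(2d)^{700}$, and we have not optimized this exponent. Some polynomial length is necessary in Theorem 1, since $2^{O(kd)}$ queries tabulate any target. For $k<(2d)^{700}$, running our constructions on the first $\lfloor k^{1/700}/2\rfloor$ coordinates still gives a lower bound of $\exp(k^{\Omega(1)})$.

**Future directions.** Like the hard instance of [CL24], our networks violate that paper's non-degeneracy assumptions. We do not address non-degenerate deep networks or Gaussian tokens. Theorem 2 also leaves a gap of $m^2\log k$ in the exponent.

### 1.1 Related work

**Learning attention.** The closest result is the $d^{\Omega(m)}$ bound of [CL24]. We know of no published superpolynomial lower bound in their model with a constant total number of heads. Efficient algorithms for a single layer are known when the learner chooses real-valued inputs [BSHK26, KK26]. Wang et al. [W+25] prove SQ lower bounds for a composition task on structured inputs, which transformers of growing depth can express.

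**Hardness of feed-forward networks.** Shallow feed-forward networks are hard to learn under benign distributions [DV21, CGKM22], and [CGKM22] already uses learning with rounding for this purpose. Masked attention can simulate feed-forward layers, but the simulation of [HM23] spends a head on each neuron.

**Origins of the tools.** Using softmax to pick the nearest entry of a table is a known device; see Hu et al. [H+25], where the table is supplied by the construction and not by random inputs. Boursier and Boyer [BB25] compare attention on a long random prompt with its population limit, which is linear for Gaussian tokens. Lemma 5 is a Boolean statement of this kind, proved using small-bias sets [NN93]. Multiplying through a Taylor expansion of the activation is standard [LTR17]. Lemma 9 is a version of the usual correlation bound for SQ algorithms [B+94, F+17]. Clearing denominators to obtain a halfspace follows [BRS95, KOS04].

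## 2 Overview of techniques

The three-layer network computes the top bit of a secret linear function modulo $q=k^{\Omega(1)}$ with $\Theta(md^2)$ coefficients. Each layer has one job.

**(I) Features.** Over a long uniform Boolean context, a head with query vector $u$ returns approximately $(\tanh u_1,\dots,\tanh u_d)$. We can afford $O(\log k)$ saturated coordinates and $\Theta(d)$ coordinates near zero. The saturated coordinates copy the bits of an integer *address* $y$ from the query token. The others compute $y^2$ and a secret cubic form.

**(II) Pooling.** The second layer sums the cubic form over a small set of marked tokens and preserves the addresses.

**(III) Lookup.** The points $(y,y^2)$ lie on a parabola, so the score $2zy-y^2$ selects the tokens with address $y=z$. The third layer reads one binary digit of that address.

Two difficulties shape the construction. First, sampling errors are inverse polynomial and depend on the secret, so queries of tiny tolerance would detect them in the output. We let them affect only which tokens win the final lookup, which is decided by a large margin.

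Second, an example has far more rows than the secret has bits. If every row carried its own label, a single query could decode the secret from one example. If a row's label depended on only one token, $2^{O(d)}$ queries would tabulate it. Pooling avoids both problems: the whole output carries just two secret-dependent bits, and each depends on many tokens.

For the upper bound at depth two, a row of the first layer's output is determined by a record of $O(md\log k)$ bits that can be checked against $X$ without knowing the parameters. The second layer is a ratio of linear functions in products of such checks, and this reduces the problem to learning halfspaces.

**Roadmap.** Section 3 collects preliminaries and Section 4 builds the three layers. Sections 5 and 6 prove the SQ and cryptographic lower bounds. Section 7 proves the upper bounds.

## 3 Technical preliminaries

### 3.1 Notation and softmax properties

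Tokens are row vectors $x_1,\dots,x_k$, and $x(t)$ is coordinate $t$ of $x$. Define
$$A_X(u)=\frac{\sum_j e^{\langle u,x_j\rangle}x_j}{\sum_j e^{\langle u,x_j\rangle}} .$$
Then row $i$ of $F(X)$ is $\sum_hA_X(x_i\Theta_h)W_h$. Put $U=2mkdB$, where $B\ge1$.

**Fact 4.**

(a) *$\|\mathrm{softmax}(s)-\mathrm{softmax}(s')\|_1\le2\|s-s'\|_\infty$.*

(b) *Suppose every score outside $J\subseteq[k]$ is at least $\Delta$ below some score in $J$. Then deleting the indices outside $J$ changes a softmax average of numbers in $[-V,V]$ by at most $2Vke^{-\Delta}$.*

(c) *For $L\le3$ and Boolean inputs, all layer outputs are entrywise at most $U^L$ in absolute value. Entrywise perturbations of size $\delta\le1$ to the parameters, query vectors, attention averages or layer outputs change the final output by at most $U^{O(1)}\delta$.*

*Proof.* The derivative of the softmax weight $p_j$ in direction $v$ is $p_j(v_j-\sum_lp_lv_l)$, which gives (a). In (b), the deleted weight is at most $ke^{-\Delta}$. For (c), each row of a head's output is a convex combination of the rows of $XW_h$, which gives the bound. Scores and values are polynomials of degree at most three in quantities bounded by $U^{O(1)}$, so (a) gives the stability claim layer by layer. ∎

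### 3.2 Attention over a small-bias sequence

Call $X\in\{\pm1\}^{k\times d}$ *$\eta$-biased* if $|\frac1k\sum_j\prod_{t\in I}x_j(t)|\le\eta$ for every nonempty $I\subseteq[d]$. By Hoeffding's inequality and a union bound, a uniform $X$ fails this with probability at most $2^{d+1}e^{-\eta^2k/2}$.

For $g:\{\pm1\}^d\to\mathbb R$, let $\|\hat g\|_1$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative, and it equals $1$ for the indicator of a subcube. If $X$ is $\eta$-biased, then
$$\Big|\frac1k\sum_jg(x_j)-\mathbb E g\Big|\le\eta\|\hat g\|_1. \tag{2}$$

**Lemma 5.** *Let $X$ be $\eta$-biased, and let $H\subseteq[d]$ satisfy $2^{|H|}\eta\le1/10$. Suppose $|u_t|\ge M$ for $t\in H$ and $\sum_{t\notin H}|u_t|\le1$. Then*
$$|A_X(u)_t-\mathrm{sgn}(u_t)|\le15ke^{-2M}\quad(t\in H),$$
$$|A_X(u)_t-\tanh u_t|\le8\cdot2^{|H|}\eta+15ke^{-2M}\quad(t\notin H).$$

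*Proof.* Let $\mathcal C$ be the subcube on which $x(t)=\mathrm{sgn}(u_t)$ for all $t\in H$. Put
$$g(x)=2^{|H|}\,\mathbf 1[x\in\mathcal C]\prod_{t\notin H}e^{u_tx(t)}.$$
Then $\mathbb Eg=\prod_{t\notin H}\cosh u_t\ge1$, and $\mathbb E[g(x)x(t)]=\mathbb Eg\cdot\tanh u_t$ for $t\notin H$.

The function $e^{u_tx(t)}=\cosh u_t+x(t)\sinh u_t$ has Fourier norm $e^{|u_t|}$. By (2), the empirical means of $g(x)$ and $g(x)x(t)$ are therefore within $\delta=e\,2^{|H|}\eta<0.28$ of their expectations. So $\mathcal C$ contains a token, and the ratio of the two empirical means is within $2\delta/(1-\delta)\le8\cdot2^{|H|}\eta$ of $\tanh u_t$.

This ratio is coordinate $t$ of the attention average restricted to tokens in $\mathcal C$. For $t\in H$, the restricted average is exactly $\mathrm{sgn}(u_t)$. Every token outside $\mathcal C$ scores at least $2M-2$ below every token inside it, so Fact 4(b) finishes the proof. ∎

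The lemma is deterministic and holds for all such $u$ at once. We may therefore apply it to queries that depend on $X$.

## 4 Three attention gadgets

### 4.1 Parameters and token layout

In Sections 4–6, $d$ is sufficiently large, $m\le d$, $(2d)^{700}\le k\le2^{d/8}$, and $b\ge1$ is arbitrary. Let $q$ be the largest power of two with $q^{700}\le k$, so that $q>d$. Set
$$n=\lfloor d/8\rfloor,\qquad R=q^{11},\qquad \ell=\log_2(2R),\qquad\eta=q^{-300},\qquad M=bq.$$
Then $\ell\le n$, and a uniform $X$ is $\eta$-biased except with probability $e^{-q^{99}}$.

Call a quantity *negligible* if its magnitude is $e^{-\Omega(M)}$. A negligible quantity is below $2^{-b-3}$. Since $k<(2q)^{700}$, it stays negligible when multiplied by $(kM)^{O(1)}$.

Every layer satisfies $F(-X)=-F(X)$, so no constant feature is available. We use the *sign* $\sigma=x(1)$ of a token in its place, and write $\bar x=\sigma x$. Since $\bar x(1)=1$, every affine function of $\bar x$ is a linear form $\lambda(\bar x)$, and $\lambda(x)=\sigma\lambda(\bar x)$. For uniform $x$, the bits $\sigma,\bar x(2),\dots,\bar x(d)$ are independent and uniform. We read three things from $\bar x$.

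- **Address.** Coordinates $2,\dots,\ell+1$ form $a=(a^0,\dots,a^{\ell-1})$. They encode the integer
$$y=-R+\sum_t2^t\,\frac{1+a^t}2\in\{-R,\dots,R-1\}.$$
- **Mark.** For an integer $r\in[\ell,n+1]$ chosen later, let $f=1$ if coordinates $2,\dots,r+1$ are all $+1$, and $f=0$ otherwise. A token is marked with probability $2^{-r}$, and every marked token has address $R-1$.
- **Payload.** The last $3n$ coordinates form $\alpha,\alpha',\alpha''\in\{\pm1\}^n$. They are disjoint from the coordinates above.

We write $\sigma_i,a_i,y_i,f_i$ for these quantities at token $i$. For an integer $z$, define
$$\beta(z)=\mathbf 1[z\bmod q\ge q/2].$$
Since $q$ divides $R$, the bit $\beta(y)$ is one of the binary digits of $y+R$. Thus both $y$ and $\beta(y)$ are affine in $a$.

The *group* of token $i$ is $J_i=\{j:(\sigma_j,a_j)=(\sigma_i,a_i)\}$. If $X$ is $\eta$-biased, (2) shows that each of the $4R$ possible pairs $(\sigma,a)$ occurs $K(1\pm4R\eta)$ times, where $K=k/(4R)$. In particular, every pair occurs.

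We say that row $i$ of a matrix *encodes* $(v;v')$ *with accuracy* $\delta$ if it equals $\sigma_i\cdot(v,v',0,\dots,0)$, up to negligible error in the entries of $v$ and error at most $\delta$ in the entries of $v'$. All weights constructed below are at most $bq^{200}\le bk$ in absolute value.

### 4.2 Computing features

**Lemma 6.** *Let $P$ be a sum of at most $mn$ products $\lambda_1\lambda_2\lambda_3$ of linear forms, each form bounded by $R$ on the cube. There is an $m$-head layer such that, for every $\eta$-biased $X$, output row $i$ encodes*
$$(1,a_i,f_i;\ y_i^2,P(\bar x_i))$$
*with accuracy $q^{-70}$.*

*Proof.* Each coordinate of the query $u=x\Theta_h$ may be any linear form in $x$. In head 1, take a set $H$ of $\ell+2$ coordinates and assign them $M$ times the forms
$$x(1),\ \dots,\ x(\ell+1),\qquad \sum_{t=2}^{r+1}x(t)-(r-1)x(1).$$
These forms have absolute value at least $1$ on the cube. Their signs are $\sigma$, $\sigma a$ and $\sigma(2f-1)$, from which $\sigma(1,a,f)$ is obtained linearly. In the other heads, take $H=\emptyset$.

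Give each head at most $n$ of the products in $P$, and give head 1 also the product $y\cdot y\cdot1$. Let $\tau=q^{-65}$. For each product, assign four new query coordinates the forms $\tau(\lambda_1+s\lambda_2+s'\lambda_3)$, where $s,s'\in\{\pm1\}$. Set unused coordinates to zero. A head uses at most $\ell+2+4(n+1)\le d$ coordinates, and $\sum_{t\notin H}|u_t|\le3d\tau R\le1$. So Lemma 5 applies, and the coordinates in $H$ have negligible error.

Since $\tanh v=v-v^3/3+O(|v|^5)$,
$$-\frac1{8\tau^3}\sum_{s,s'\in\{\pm1\}}ss'\tanh\big(\tau(\lambda_1+s\lambda_2+s'\lambda_3)\big)=\lambda_1\lambda_2\lambda_3+O(\tau^2R^5).$$
Here the linear terms cancel, and the signed sum of the four cubes is $24\lambda_1\lambda_2\lambda_3$. Let the matrices $W_h$ form these linear combinations.

For each product, the Taylor error is $O(q^{-75})$, and the error from Lemma 5 is $O(\tau^{-3}R\eta)=O(q^{-94})$. There are at most $q^2$ products, so the total error is at most $q^{-70}$. Finally, a product of three linear forms evaluated at $x$ is $\sigma$ times its value at $\bar x$. ∎

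### 4.3 Pooling over marked tokens

**Lemma 7.** *Let $P$ be a trilinear form in $\alpha,\alpha',\alpha''$ whose coefficients have absolute sum at most $q^4$. There is a single head with the following property. Suppose $X$ is $\eta$-biased and has at most $4q^6$ marked tokens. Then the head maps the output of Lemma 6 to a matrix whose row $i$ encodes $(1,a_i;\ y_i^2,z_i)$ with accuracy $q^{-12}$, where*
$$z_i=\sum_{j\in J_i}f_jP(\bar x_j),\qquad |z_i|\le4q^{10}<R.$$

*Proof.* Let $\Lambda=Kq^{-40}$. Use the bilinear score that, on error-free rows, equals
$$M\big\langle\sigma_i(1,a_i),\sigma_j(1,a_j)\big\rangle+\ln(1+\Lambda)\,\sigma_i\sigma_jf_j.$$
It involves only entries with negligible error. For $j\in J_i$ it is at least $M(\ell+1)$. For $j\notin J_i$ it is at most $M(\ell-1)+\ln k\le M\ell$. By Fact 4(a) and (b), up to negligible error the head averages over $J_i$ with weights proportional to $1+\Lambda f_j$.

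Let the value map keep the entries for $1$, $a$ and $y^2$. Their error-free values are constant on $J_i$, so they keep their accuracy up to a negligible term. Let it also multiply the entry for $P$ by $q^{40}$. Up to error $O(q^{-30})$, the result is $\sigma_i$ times
$$\frac{z_i+q^{40}K^{-1}\sum_{j\in J_i}P(\bar x_j)}{|J_i|/K+q^{-40}\sum_{j\in J_i}f_j}. \tag{3}$$

On the subcube defining $J_i$ we have $P(\bar x)=\sigma_iP(x)$. The product of this function with the subcube's indicator has mean zero and Fourier norm at most $q^4$. By (2), the second term in the numerator of (3) is at most $4R\eta q^{44}=4q^{-245}$ in absolute value. The denominator is $1+O(q^{-34})$. Since $|z_i|\le4q^{10}$, expression (3) equals $z_i+O(q^{-24})$. ∎

### 4.4 Looking up a digit

Let $\pi(z)$ be the element of $\{-R,\dots,R-1\}$ nearest to the integer $z$.

**Lemma 8.** *There is a single head with the following property. Let $X$ be $\eta$-biased. Suppose each input row $i$ encodes $(1,a_i;\ y_i^2,z_i)$ with accuracy $q^{-12}$, where $z_i\in[-2R,2R]$ is an integer. Then output row $i$ equals $(\sigma_i\beta(\pi(z_i)),0,\dots,0)$ up to negligible error.*

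*Proof.* Use $M$ times the bilinear form that, on error-free rows, equals
$$\sigma_i\sigma_j\,(8R^2+2z_iy_j-y_j^2)=\sigma_i\sigma_j\,\big(8R^2+z_i^2-(z_i-y_j)^2\big). \tag{4}$$
The expression in parentheses is a positive integer, and every pair $(\sigma,y)$ occurs among the tokens. Hence (4) is maximized exactly by the tokens $j$ with $\sigma_j=\sigma_i$ and $y_j=\pi(z_i)$. It is smaller by at least $1$ for all other tokens.

The input errors change (4) by $O(Rq^{-12})=O(1/q)$. So the maximizers outscore all other tokens by at least $M/2$. Let the first value coordinate be $\sigma_j\beta(y_j)$, and let the others be zero. This value is a linear function of $\sigma_j(1,a_j)$ and so has negligible error. Its error-free value is the same for all maximizers. Fact 4(b) finishes the proof. ∎

## 5 Statistical query lower bounds

### 5.1 A correlation criterion

**Lemma 9.** *Let $(G_S)_{S\in\mathcal S}$ be a family of $N$ networks, with $N$ sufficiently large. Suppose each input $X$ is assigned a finite set $I(X)$ and sign vectors $g_S(X)\in\{\pm1\}^{I(X)}$ such that the following hold.*

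1. *$\Pr[I(X)\ne\emptyset]\ge1/3$.*
2. *There is a set $\mathcal G$ of inputs with probability at least $1-1/N$. For each $X\in\mathcal G$, there is an injective map $Y_X$ from $\{\pm1\}^{I(X)}$ to integer matrices such that, for every $S$, the output $G_S(X)$ is entrywise within $2^{-b-2}$ of $Y_X(g_S(X))$.*
3. *The quantity*
$$\kappa(S,S')=\mathbb E\prod_{i\in I(X)}\big(1+g_S(X)_i\,g_{S'}(X)_i\big)-1$$
*satisfies $\kappa(S,S)\le3$, and $|\kappa(S,S')|\le1/N$ for $S\ne S'$.*

*Then the family has SQ complexity $\Omega(N^{1/3})$.*

*Proof.* Let $\mathbb E_S$ denote expectation over pairs $(X,v)$ with $v=g_S(X)$. Let $\mathbb E_0$ denote expectation with $v$ uniform in $\{\pm1\}^{I(X)}$. The likelihood ratio is $L_S=\prod_i(1+v_ig_S(X)_i)$. Under $\mathbb E_0$, the functions $L_S-1$ have Gram matrix $\kappa$, whose operator norm is at most $4$ by condition 3. Thus every $\phi$ with $|\phi|\le1$ satisfies
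$$\sum_S(\mathbb E_S\phi-\mathbb E_0\phi)^2\le4. \tag{5}$$

Consider an algorithm making $T\le N/2$ queries of tolerance $1/T$. For $X\in\mathcal G$, the rounded label is exactly $Y_X(g_S(X))$. Given a query, let $\phi(X,v)$ be its value at $(X,Y_X(v))$ if $X\in\mathcal G$, and zero otherwise. The query's true expectation is within $1/N$ of $\mathbb E_S\phi$. By (5), $\mathbb E_0\phi$ is a valid answer for all but $16T^2$ choices of $S$.

Let the oracle give this answer whenever it is valid. Once the algorithm's random bits are fixed, it outputs the same hypothesis $\widehat G$ for all but $16T^3$ choices of $S$.

It remains to count the targets for which $\widehat G$ is accurate. Let $p=\Pr[X\in\mathcal G,\ I(X)\ne\emptyset]\ge1/3-1/N$. Let $\phi(X,v)$ indicate that $X\in\mathcal G$, that $I(X)\ne\emptyset$, and that every entry of $\widehat G(X)-Y_X(v)$ is less than $1/2$ in absolute value. At most one $v$ qualifies for each $X$, so $\mathbb E_0\phi\le p/2$.

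If $\widehat G$ has loss at most $1/100$ on $G_S$, Markov's inequality gives
$$\mathbb E_S\phi\ge p-\frac{1/100}{(3/8)^2}\ge\mathbb E_0\phi+\frac1{20}.$$
By (5), this happens for at most $1600$ choices of $S$. The success probability averaged over $S$ is therefore at most $(16T^3+1600)/N$. ∎

Below, write $\psi(z)=1-2\beta(z)\in\{\pm1\}$.

### 5.2 Two layers

*Proof of the lower bound in Theorem 2.* One head per layer suffices, since further heads can have $W_h=0$. Take $r=\lceil\log_2k\rceil$, so that $k2^{-r}\in(1/2,1]$. For $S\subseteq[n]$, let
$$P_S=\frac q2\sum_{s\in S}\frac{1+\alpha_s}2.$$
This is an integer in $[0,R)$, and $\psi(P_S)=\prod_{s\in S}(-\alpha_s)$.

Apply Lemma 6 to the single product $P_S\cdot1\cdot1$. By absorbing a linear map into the value matrix, arrange that row $i$ encodes $(1,a_i;\ y_i^2,z_i)$ with accuracy $q^{-12}$, where
$$z_i=P_S(\bar x_i)-2R(1-f_i).$$
Follow this layer with the head of Lemma 8. An unmarked token has $\pi(z_i)=-R$, and $\beta(-R)=0$. So for $\eta$-biased $X$, the first output column is $\sigma_if_i\beta(P_S(\bar x_i))$ up to negligible error, and the other columns vanish.

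In Lemma 9, take $N=2^n$ and let $\mathcal G$ be the set of $\eta$-biased inputs. Let $I(X)$ be the set of marked positions, and put $g_S(X)_i=\psi(P_S(\bar x_i))$. We have just verified condition 2. Condition 1 holds because $1-e^{-1/2}>1/3$. Independence of the tokens and orthogonality of parities give
$$\kappa(S,S')=\big(1+2^{-r}\mathbf 1[S=S']\big)^k-1.$$
This is $0$ for $S\ne S'$ and at most $e-1$ for $S=S'$. The SQ complexity is therefore $\Omega(2^{n/3})$. ∎

### 5.3 Three layers

Now choose $r$ so that $\rho=2^{-r}$ satisfies $q^6\le k\rho<2q^6$. This $r$ lies in $[\ell,n+1]$. Let $m'=\min(m,n)$. For an integer tensor $S\in\mathbb Z^{m'\times n\times n}$, define
$$P_S=\sum_{h\le m'}\ \sum_{s,t\le n}S_{hst}\,\alpha_h\alpha'_s\alpha''_t,\qquad z_S^{\pm}=\sum_{j:\ \sigma_j=\pm1}f_jP_S(\bar x_j).$$
Let $\mathcal S$ consist of the tensors with $S_{111}=1$ and all other entries in $\{0,\dots,q/8-1\}$. Its size satisfies
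$$N=(q/8)^{m'n^2-1}=k^{\Omega(md^2)},\qquad \ln N\le q^3\ln q. \tag{6}$$

**Lemma 10.** *Let $\xi,\xi'$ be integer tensors such that $8\xi$ and $8\xi'$ are not both zero modulo $q$. Then*
$$\big|\mathbb E\,e^{2\pi\mathrm i(z^+_\xi+z^-_{\xi'})/q}\big|\le e^{-q^4/4}.$$

*Proof.* By symmetry, assume $8\xi_{hst}\not\equiv0\pmod q$. Fix all payload bits except $\alpha_h,\alpha'_s,\alpha''_t$. Summing $\alpha_h\alpha'_s\alpha''_tP_\xi$ over their eight settings gives $8\xi_{hst}$, so $P_\xi\not\equiv0$ in at least one setting. Hence $\Pr[P_\xi\not\equiv0\pmod q]\ge1/8$.

Let
$$\varphi=\tfrac12\mathbb Ee^{2\pi\mathrm iP_\xi/q}+\tfrac12\mathbb Ee^{2\pi\mathrm iP_{\xi'}/q}.$$
Since $1-\cos(2\pi/q)\ge8/q^2$, we have $1-\operatorname{Re}\varphi\ge1/(2q^2)$.

The tokens are independent, as are each token's sign, mark and payload. So the expectation in the lemma equals $(1-\rho+\rho\varphi)^k$. Using $|\varphi|\le1$ and $\rho\le1/2$,
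$$|1-\rho+\rho\varphi|^2\le1-2\rho(1-\rho)(1-\operatorname{Re}\varphi)\le1-\frac{\rho}{2q^2}.$$
The claim follows from $k\rho\ge q^6$. ∎

**Lemma 11.** *Take $I(X)=\{+,-\}$ and $g_S(X)=(\psi(z_S^+),\psi(z_S^-))$. Then $\kappa(S,S)=3$, and $|\kappa(S,S')|\le1/N$ for distinct $S,S'\in\mathcal S$.*

*Proof.* The first claim is immediate. For the second, note that $\psi(z+q/2)=-\psi(z)$. The Fourier expansion of $\psi$ on $\mathbb Z_q$ therefore has only odd frequencies, with coefficients of modulus at most $1$.

We claim that $8(\omega S+\omega'S')\not\equiv0\pmod q$ for all odd $\omega,\omega'$. Otherwise, entry $111$ gives $8\omega'\equiv-8\omega$, and then $8\omega(S-S')\equiv0$. Since $\omega$ is invertible modulo $q$, we get $S\equiv S'\pmod{q/8}$, which forces $S=S'$.

Now $\kappa(S,S')$ is the sum of the expectations of $\psi(z^+_S)\psi(z^+_{S'})$, of $\psi(z^-_S)\psi(z^-_{S'})$, and of their product. Expand each $\psi$ and use that $z_S^\pm$ is linear in $S$. This gives at most $3q^4$ terms, each covered by Lemma 10. By (6), $|\kappa(S,S')|\le3q^4e^{-q^4/4}\le1/N$. ∎

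*Proof of the lower bound in Theorem 1.* For $S\in\mathcal S$, the form $P_S$ is a sum of $m'n$ products
$$\alpha_h\cdot\alpha'_s\cdot\Big(\sum_tS_{hst}\alpha''_t\Big).$$
Each factor is bounded by $nq\le R$, and the coefficients of $P_S$ have absolute sum at most $q^4$. Let $G_S$ be the composition of the layers from Lemmas 6, 7 and 8.

Let $\mathcal G$ be the set of $\eta$-biased inputs with at most $4q^6$ marked tokens. By the Chernoff bound and (6),
$$\Pr[X\notin\mathcal G]\le e^{-q^{99}}+e^{-q^6/3}\le1/N.$$

Fix $X\in\mathcal G$. All marked tokens have address $R-1$. So the integer $z_i$ in Lemma 7 equals $z_S^{\sigma_i}$ if $y_i=R-1$, and equals $0$ otherwise. In both cases $\pi(z_i)=z_i$. Up to negligible error, the first column of $G_S(X)$ is therefore
$$\sigma_i\cdot\mathbf 1[y_i=R-1]\cdot\frac{1-\psi(z_S^{\sigma_i})}2,$$
and the other columns vanish. Both signs occur at address $R-1$, so for fixed $X$ this matrix is an injective function of $g_S(X)$.

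Conditions 1 and 2 of Lemma 9 thus hold, and Lemma 11 gives condition 3. By (6), the SQ complexity is $\Omega(N^{1/3})=k^{\Omega(md^2)}$. ∎

**Remark (perturbations and residual connections).** Our output errors are below $2^{-b-3}$, while Lemma 9 allows $2^{-b-2}$. By Fact 4(c), both SQ lower bounds survive arbitrary perturbations of the weights of size $2^{-b}U^{-O(1)}$.

They also survive residual connections $X\mapsto X+F(X)$, if the final output is rescaled by $\Gamma^{-L}$. In layer $t$, multiply the value matrices by $\Gamma$ and divide the attention matrices by $\Gamma^{2(t-1)}$. The rescaled states $Z_t=\Gamma^{-t}X_t$ then obey $Z_t=F_t(Z_{t-1})+Z_{t-1}/\Gamma$, so $\Gamma=2^bU^{O(1)}$ suffices. For $b=O(\log k)$, the allowed perturbations are inverse polynomial and the rescaled weights are polynomial.

## 6 Cryptographic lower bound

Let $Q\ge4$ be a power of two. For $w,v\in\mathbb Z_Q^\nu$, the learning with rounding function [BPR12] with binary output is
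$$\mathrm{LWR}_w(v)=\mathbf 1\big[\,Q/4\le\langle w,v\rangle\bmod Q<3Q/4\,\big].$$

**Conjecture 12** (learning with rounding, polynomial modulus). *For some power of two $Q=\mathrm{poly}(\nu)$ and uniformly random $w$, no polynomial-time algorithm distinguishes, with constant advantage, samples $(v,\mathrm{LWR}_w(v))$ with uniform $v$ from samples with independent uniform labels.*

*Proof of Theorem 3.* Take $d=8\nu Q$ and $k=(2d)^{700}$. For large $\nu$, the assumptions of Section 4 hold, and $Q$ divides $q$. Let the first $\nu\log_2Q$ payload bits be the binary expansion of $v\in\{0,\dots,Q-1\}^\nu$. View $w$ in the same range, and define over the integers
$$P=\frac qQ\Big(\langle w,v\rangle+\frac Q4\Big).$$
This is affine in $\bar x$, takes integer values in $[0,R)$, and satisfies $\beta(P)=\mathrm{LWR}_w(v)$.

Apply Lemma 6 to $P\cdot1\cdot1$, discard the mark, and follow with the head of Lemma 8. For $\eta$-biased $X$, the rounded label of this network has first column $\sigma_i\,\mathrm{LWR}_w(v_i)$ and zeros elsewhere.

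Given $k$ challenge samples, place each vector $v_i$ in the payload of one token, and choose the signs and all other bits uniformly. Use $\sigma_i$ times the challenge bit as entry $(i,1)$ of the label, with zeros in the other columns. Then $X$ is uniform. If the challenge is genuine, the label is correct except with probability $e^{-q^{99}}$.

Run a supposed polynomial-time learner on these examples, stopping it and its hypothesis if they exceed their time bounds. Build one fresh example, and accept if $\sigma_1\widehat G(X)_{11}$ rounds to the first challenge bit. For genuine samples, the Markov bound in the proof of Lemma 9 gives acceptance probability at least $\frac23\cdot0.92-o(1)>0.6$. For random labels it is at most $1/2$. This contradicts Conjecture 12. ∎

## 7 Upper bounds

We prove the upper bounds for any input distribution on the cube and any target loss $\varepsilon\le1/100$, assuming $2^{-b}\le\varepsilon/(100kd)$. In regime (1), this assumption holds for $\varepsilon=1/100$, and $U=k^{O(1)}$.

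### 7.1 Exhaustive search

*Proof of the upper bound in Theorem 1.* Put each of the $6md^2$ parameters on a grid of step $(\varepsilon/U)^{O(1)}$. By Fact 4(c), some grid network is within $\sqrt\varepsilon/10$ of $G$ in $L^2$. The rounded label is also within $\sqrt\varepsilon/10$ of $G$.

For each grid network, one query of tolerance $\varepsilon/U^{O(1)}$ estimates its mean squared distance to the label within $\varepsilon/10$. The network with the smallest estimate has mean squared distance at most $\varepsilon/25+\varepsilon/5<\varepsilon/4$ to the label, and hence loss at most $\varepsilon$. The number of queries is $(U/\varepsilon)^{O(md^2)}$. ∎

### 7.2 Reducing two layers to halfspaces

**Lemma 13.** *For $0<\gamma<1$, there are $D=(U/\gamma)^{O(m^2d)}$ explicit features $\{\pm1\}^{k\times d}\to\{0,1\}$ with the following property. For every $G\in\mathcal N_2$ and every output entry, there are linear combinations $\mathsf{num}$ and $\mathsf{den}$ of the features such that, on every input, $\mathsf{den}>0$ and $\mathsf{num}/\mathsf{den}$ is within $\gamma/2$ of that entry.*

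*Proof.* Let $\delta=\gamma/U^{c}$ for a large constant $c$. Let $\mathcal U$ be the set of points of $(\delta\mathbb Z)^d$ with entries in $[-U,U]$. Fix a deterministic procedure $\mathrm{rd}$ that returns a grid point entrywise within $\delta$ of its argument.

A *record* is a tuple $t=(x,u_1,\dots,u_m,v_1,\dots,v_m)\in\{\pm1\}^d\times\mathcal U^{2m}$. For a position $j$, define
$$\phi_{j,t}(X)=\mathbf 1\big[x_j=x\ \text{ and }\ \mathrm{rd}(A_X(u_h))=v_h\text{ for all }h\big].$$
The features are all products of $m+1$ such indicators. They do not depend on $G$, and there are at most $(k2^d|\mathcal U|^{2m})^{m+1}=(U/\gamma)^{O(m^2d)}$ of them.

Let $\Theta_h,W_h$ be the first-layer parameters of $G$. Call a record *consistent* if $u_h=\mathrm{rd}(x\Theta_h)$ for every $h$. For each $X$ and $j$, exactly one consistent record $t_j$ has $\phi_{j,t_j}(X)=1$. For this record, $\sum_hv_hW_h$ is within $U^{O(1)}\delta$ of row $j$ of the first layer's output. By Fact 4(c), feeding these approximate rows to the second layer changes its output by at most $\gamma/2$.

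An entry in row $i$ of the resulting output has the form
$$\sum_{h=1}^m\frac{\sum_je_h(t_i,t_j)\,c_h(t_j)}{\sum_je_h(t_i,t_j)},$$
for fixed functions $e_h>0$ and $c_h$. Put these fractions over a common denominator. The numerator and denominator become sums, over $j_1,\dots,j_m$, of functions of $(t_i,t_{j_1},\dots,t_{j_m})$. Any such function is a linear combination of the features $\phi_{i,t}\prod_h\phi_{j_h,t'_h}$, with $t,t'_1,\dots,t'_m$ ranging over consistent records. ∎

The coefficients in Lemma 13 may be exponentially large, so we use a halfspace learner that needs no margin.

**Theorem 14** ([BFKV98]; see also [DV08, BF15]). *There is a randomized SQ algorithm that learns any halfspace under any distribution on $\{0,1\}^D$ to error $\mu$, with probability at least $2/3$. Its running time, number of queries and inverse tolerance are $\mathrm{poly}(D/\mu)$.*

*Proof of the upper bound in Theorem 2.* Take $\gamma=\varepsilon/(10kd)$, and treat each output entry separately. Let $Y$ be its rounded label. By Lemma 13, $|Y-\mathsf{num}/\mathsf{den}|\le\gamma$ on every input.

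For each threshold $\theta\in\gamma\mathbb Z\cap[-U^3,U^3]$, let $E_\theta$ be the event $|Y-\theta|>\gamma$. On this event,
$$\mathrm{sgn}(Y-\theta)=\mathrm{sgn}(\mathsf{num}-\theta\cdot\mathsf{den}),$$
and the right side is a halfspace in the features.

Estimate $\Pr[E_\theta]$ within $\mu/2$. If the estimate is below $\mu$, choose a classifier $h_\theta$ arbitrarily. Otherwise, obtain $h_\theta$ by running Theorem 14 on the distribution conditioned on $E_\theta$. This event is determined by the label, so a conditional query can be simulated by two ordinary queries whose tolerance is smaller by a factor of $O(1/\mu)$. By repeating runs and testing their errors, we can ensure that with probability at least $2/3$, all entries and thresholds satisfy
$$\Pr\big[E_\theta\text{ and }h_\theta(X)\ne\mathrm{sgn}(Y-\theta)\big]\le2\mu.$$

Predict the largest $\theta$ with $h_\theta(X)=+1$, or $0$ if there is none. If no classifier errs on its event $E_\theta$, the prediction is within $2\gamma$ of $Y$, and so within $3\gamma$ of the true entry. The remaining inputs have probability $O(\mu U^3/\gamma)$ and squared error $O(U^6)$.

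Taking $\mu$ to be a small constant times $\gamma^3/U^9$ gives mean squared error at most $10\gamma^2$ per entry, and total loss at most $\varepsilon$. The running time, number of queries and inverse tolerance are $(U/\varepsilon)^{O(m^2d)}$. ∎
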